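\documentclass[letterpaper,10pt]{article}
\usepackage[left=1in,top=1in,right=1in,bottom=1.35in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sb}{\mathbb{S}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Poi}{Poi}

\title{The Sharp Sampling Threshold for Low-rank Matrix Completion\\ in a General Non-orthogonal Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper studies how many random expansion coefficients, in a basis that need not be orthogonal, are needed to recover an $n\times n$ matrix of rank $r$. Tasissa and Lai proved that $O(nr\log^2n)$ suffice, with a constant that depends on the coherence, on the inverse of the Gram matrix $H$ and on a correlation parameter. For a matrix with tangent space coherence $\nu$ and joint coherence $\nu_1\le\nu^2r$, we show that nuclear norm minimization succeeds with
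\[
(1+\eps)\,\nu nr\log(nr)+O_\eps\big((\nu+\lmax(H)\,\nu_1)\,nr\big)
\]
coefficients. If a fraction $\eta<1/2$ of the samples is given arbitrary values, a penalized program succeeds with this number divided by $(\sqrt{1-\eta}-\sqrt\eta)^2$. In the worst case over bases and matrices, no algorithm improves the leading constant, for any $\eta$. The term $\lmax(H)\nu_1nr$ is also necessary for nuclear norm minimization. The proof uses a least squares certificate for a randomly signed sample in place of the golfing scheme.
\end{abstract}

\section{Introduction}

Many problems in signal processing, localization and machine learning ask for a low-rank matrix of which only a few linear measurements are known. The standard convex approach selects a matrix of least nuclear norm among those that fit the data. For uniformly sampled entries of an $n\times n$ matrix of rank $r$ and coherence $\nu$, the papers \cite{CR,CT,Gross,Recht,Chen} led to the sufficient sample size $O(\nu nr\log^2n)$. Ding and Chen \cite{DC} replaced one logarithm by $\log(2\nu r)$. Recently Hariri \cite{Hariri} and Yan et al.\ \cite{Yan} reached the optimal order $\nu nr\log n$. These three improvements rely on the row and column structure of the entry basis.

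Less is known for other bases. Let $\{w_\alpha\}_{\alpha=1}^L$ be a basis of a subspace $\Sb\subset\R^{n\times n}$, with $\|w_\alpha\|_F=1$ and Gram matrix $H_{\alpha\beta}=\ip{w_\alpha}{w_\beta}$. For $M\in\Sb$ and random indices $\alpha_1,\dots,\alpha_m$, consider
\begin{equation}\label{eq:nnm}
\underset{X\in\Sb}{\text{minimize}}\quad\|X\|_*\qquad\text{subject to}\quad\ip{X}{w_{\alpha_i}}=\ip{M}{w_{\alpha_i}},\quad i=1,\dots,m.
\end{equation}
Gross \cite{Gross} proved that $O(\nu nr\log^2n)$ samples suffice in an orthonormal basis, and that one logarithm suffices when all basis matrices have small spectral norm. Tasissa and Lai \cite{TL} treated non-orthogonal bases. Their bound has order
\[
C_0\,\nu nr\,\log n\,\log\big(n\,\lmax(H)/\lmin(H)\big),
\]
where $C_0$ grows polynomially with the size of $H^{-1}$ and with a correlation parameter $\mu$. Kueng and Gross \cite{KG} studied the analogous problem for sparse vectors. This leaves two questions.
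\begin{enumerate}
\item What are the correct power of the logarithm and the correct leading constant in a general basis?
\item How many additional samples does the lack of orthogonality cost?
\end{enumerate}
We answer both in the worst case over bases and matrices with given parameters. Two settings motivate the form of the answer.

\paragraph{Euclidean Distance Geometry Problem.}
If $M$ is the Gram matrix of $n$ centered points, the squared distance between points $i$ and $j$ is $2\ip{M}{w_{ij}}$, where $w_{ij}=\frac12(e_i-e_j)(e_i-e_j)^T$. These matrices form a non-orthogonal basis of the symmetric matrices with zero row sums \cite{TLedg}. Further examples are given in \cite{TL}.

\paragraph{Corrupted Measurements.}
Measured distances, like other data, can contain outliers. Given observations $y_i$ that may be wrong, we use
\begin{equation}\label{eq:robust}
\underset{X\in\Sb}{\text{minimize}}\quad\Lambda\|X\|_*+\sum_{i=1}^m|\ip{X}{w_{\alpha_i}}-y_i|.
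\end{equation}
In the entry basis this is principal component pursuit \cite{CLMW}. Li \cite{Li} showed that it tolerates a small constant fraction of errors among $O(\nu nr\log^2n)$ entries; see also \cite{CJSC}. General bases with corrupted columns are considered in \cite{ZLZ}, with a constant fraction of all coefficients observed.

\paragraph{Challenges}
The golfing scheme of \cite{Gross,TL} divides the sample into batches and applies a concentration inequality to each. This costs a second logarithm, and it multiplies every parameter of the basis by both logarithms. A sharp constant leaves no room to divide the sample. The least squares certificate of \cite{CR} uses the whole sample, but its dependence on the sample is nonlinear, and its spectral norm is hard to control without structure in the basis.

\paragraph{Contributions}
\begin{enumerate}
\item We prove a recovery guarantee for every basis, with leading term $\nu nr\log(nr)$, and show that the constant $1$ is optimal. Here $\nu$ is a normalized leverage score of the tangent space. No further factor involving $H$ or $\mu$ multiplies this term, and one of the three coherence conditions of \cite{TL} is dropped.
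\item When $\nu_1\le\nu^2r$, correlation in the basis and the joint coherence $\nu_1$ cost an additive $O(\lmax(H)\nu_1nr)$, with no logarithm. We construct bases for which \eqref{eq:nnm} needs this many samples.
\item The guarantee extends to every corruption rate $\eta<1/2$, again with the optimal constant. It includes a bound for dense noise whose constant does not depend on the dimension.
\end{enumerate}

\paragraph{Outline}
Section \ref{sec:setup} defines the parameters and the sampling model. Section \ref{sec:main} states and proves the upper and lower bounds, and Section \ref{sec:conc} lists what remains open. Two auxiliary estimates are in the appendix.

\paragraph{Notation}
Table \ref{tab} collects the symbols. Logarithms are natural.
\begin{table}[h!]
\centering
\begin{tabular}{|cc||cc|}
\hline
$\ip XY$ & $\Tr(X^TY)$ & $\|X\|$, $\|X\|_F$, $\|X\|_*$ & Spectral, Frobenius, nuclear norm\\
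$X\otimes X$ & The operator $Y\mapsto\ip YXX$ & $\|X\|_\infty$ & Largest absolute row sum\\
$\Pc_{\mathbb W}$ & Orthogonal projection onto $\mathbb W$ & $\mathcal A_{\T}$ & $\Pc_\T\mathcal A\Pc_\T$, acting on $\T$\\
$I$ & Identity & $\Poi(a)$ & Poisson law with mean $a$\\
\hline
\end{tabular}
\caption{Notation}\label{tab}
\end{table}

\section{Matrix Completion under a Non-orthogonal Basis}\label{sec:setup}

\subsection{Correlation Parameter}
The correlation parameter of \cite{TL} is a number $\mu\ge0$ that bounds the spectral distance from $I$ of both $\frac1n\sum_\alpha w_\alpha^Tw_\alpha$ and $\frac1n\sum_\alpha w_\alpha w_\alpha^T$. Every basis has one. We need only the consequence
\begin{equation}\label{eq:corr}
\sum_\alpha w_\alpha^Tw_\alpha\preceq(\mu+1)nI,\qquad\sum_\alpha w_\alpha w_\alpha^T\preceq(\mu+1)nI.
\end{equation}
For a failure probability $\delta\in[e^{-n},1)$, put
\[
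\ell=\log(32n/\delta),\qquad\omega=\min\{\lmax(H),\,(\mu+1)\ell\}.
\]
Note that $3\le\ell\le5n$, and that $\omega=1$ for an orthonormal basis. Define the frame operator on $\R^{n\times n}$ and its norm by
\[
\F=\sum_\alpha w_\alpha\otimes w_\alpha+\Pc_{\Sb^\perp},\qquad\|X\|_\F^2=\ip{X}{\F X}.
\]
The last term of $\F$ reflects that the component of $M$ in $\Sb^\perp$ is known to vanish. On $\Sb$ the operator $\F$ has the eigenvalues of $H$. Since $H$ has unit diagonal, the whole spectrum of $\F$ lies in $[\lmin(H),\lmax(H)]$.

\subsection{Dual basis formulation}
Following \cite{TL}, let $z_\alpha=\sum_\beta(H^{-1})_{\alpha\beta}w_\beta$ be the dual basis. For $\Delta\in\Sb$ we write $x=x(\Delta)\in\R^L$ for the vector with entries $x_\alpha=\ip{\Delta}{w_\alpha}$, so that $\Delta=\sum_\alpha x_\alpha z_\alpha$.

\paragraph{Coherence.}
Let $M=U\Sigma V^T\in\Sb$ be a compact singular value decomposition of rank $r\ge1$. Put $E=UV^T$, and let
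\[
\T=\{U\Theta^T+\Theta'V^T:\Theta,\Theta'\in\R^{n\times r}\}
\]
be the tangent space. Its dimension is $d=r(2n-r)\le2nr$. We write $\Delta_\perp=\Pc_{\T^\perp}\Delta$.

\begin{definition}
The matrix $M$ has coherence $(\nu,\nu_1)$ if, for every $\alpha$,
\begin{align}
\ip{X}{w_\alpha}^2&\le\frac{\nu r}{n}\,\|X\|_\F^2\quad\text{for all }X\in\T,\label{eq:coh}\\
\ip{E}{z_\alpha}^2&\le\frac{\nu_1r}{n^2}.\label{eq:joint}
\end{align}
\end{definition}

Set $\rho=\nu r/n$. For an orthonormal basis, \eqref{eq:coh} is the usual condition $\|\Pc_\T w_\alpha\|_F^2\le\rho$. For any basis of $\Sb=\R^{n\times n}$, it says that the subspace $x(\T)\subset\R^L$ has leverage scores at most $\rho$. These scores sum to $d$, so $\nu\ge1$ in that case.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] Suppose that $\|\Pc_\T w_\alpha\|_F^2\le\lmax(H^{-1})\nu_0r/n$ and $\ip{E}{w_\alpha}^2\le\nu_0r/n^2$ for all $\alpha$. (These are the coherence estimates (18) and (17) of \cite{TL}.) Then $M$ has coherence
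\[
\nu=\lmax(H^{-1})^2\nu_0,\qquad\nu_1=\|H^{-1}\|_\infty^2\nu_0,
\]
and $\nu_1r\ge1$.
\item[(b)] If \eqref{eq:coh} holds, then every $\Delta\in\Sb$ satisfies $\|x\|_2\le\sqrt\rho\,\|x\|_1+\sqrt{\omega n}\,\|\Delta_\perp\|_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Cauchy--Schwarz and $\|X\|_F^2\le\lmax(H^{-1})\|X\|_\F^2$ give \eqref{eq:coh}. The formula for $z_\alpha$ gives \eqref{eq:joint}. Since $M\in\Sb$ and $\ip EM=\|M\|_*\ge\|M\|_F$, we have $\|\Pc_\Sb E\|_F\ge1$. Hence $\nu_0r\ge\sum_\alpha\ip{E}{w_\alpha}^2\ge\lmin(H)$. Now use $\|H^{-1}\|_\infty\ge\lmax(H^{-1})\ge1$.

(b) For unit vectors $\phi,\psi$, the number $\|\phi\psi^T\|_\F^2$ is at most $\lmax(H)$. By \eqref{eq:corr} it is also at most $(\mu+1)n+1$. It is therefore at most $\omega n$, and so $\|\Delta_\perp\|_\F\le\sqrt{\omega n}\|\Delta_\perp\|_*$. Let $X$ be the point of $\T$ nearest to $\Delta$ in the norm $\|\cdot\|_\F$. Then $\|\Delta-X\|_\F\le\|\Delta_\perp\|_\F$, and
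\[
\|X\|_\F^2=\ip{X}{\F\Delta}=\sum_\alpha\ip{X}{w_\alpha}x_\alpha\le\sqrt\rho\,\|X\|_\F\|x\|_1.
\]
Since $\|x\|_2=\|\Delta\|_\F$, the triangle inequality finishes the proof.
\end{proof}

\paragraph{Sampling Model.}
The indices $\alpha_1,\dots,\alpha_m$ are independent and uniform in $\{1,\dots,L\}$. An unknown set $B\subset\{1,\dots,m\}$ with $|B|\le\eta m$ is fixed before they are drawn, where $0\le\eta<1/2$. We observe
\[
y_i=\ip{M}{w_{\alpha_i}}+\mathrm e_i.
\]
The errors $\mathrm e_i$ may be chosen with full knowledge of $M$ and the sample. Those with $i\in B$ are outliers, and the others are noise. The model of \cite{TL} is the case $\eta=0$, $\mathrm e=0$. Put
\[
\gamma=1-2\eta,\qquad h=(\sqrt{1-\eta}-\sqrt\eta)^2=1-\sqrt{1-\gamma^2}.
\]
Then $\gamma^2/2\le h\le\gamma^2$, and $\gamma=h=1$ when $\eta=0$.

\section{Main Result and proof}\label{sec:main}

\begin{theorem}\label{thm:main}
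Let $M\in\Sb$ have rank $r$ and coherence $(\nu,\nu_1)$. Let $0<\eps\le1$, $\tau\ge2$ and $C=10^{11}$. Suppose that
\begin{align}
hm&\ge\frac Ln\,\nu r\left[(1+\eps)\log\frac{nr}{\gamma\delta}+\frac{400}{\eps^2}\right],\label{eq:m1}\\
hm&\ge\frac Ln\,\frac{C}{\eps^6}\left[\tau\omega\nu_1r+\frac{\ell\sqrt{\nu_1r}}{\sqrt{\log\tau}}\right],\label{eq:m2}
\end{align}
and set
\[
\Lambda=\frac{300}{\eps}\left(\sqrt{\frac{\tau\omega nm}{L}}+\frac{\ell}{\sqrt{\gamma\log\tau}}\right).
\]
With probability at least $1-\delta$, for every choice of the errors, every minimizer $\widehat M$ of \eqref{eq:robust} satisfies
\begin{equation}\label{eq:stable}
\frac1L\sum_{\alpha=1}^L|\ip{\widehat M-M}{w_\alpha}|\le\frac{800}{\eps^2\gamma}\cdot\frac1m\sum_{i\notin B}|\mathrm e_i|.
\end{equation}
On this event $\widehat M=M$ whenever the errors vanish outside $B$. If $\eta=0$, then on the same event $M$ is the unique solution of \eqref{eq:nnm}.
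\end{theorem}

The weight $\Lambda$ involves neither the rank nor the coherence. The free parameter $\tau$ serves to make the last term of \eqref{eq:m2} small. Two choices of it give simpler statements.

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(a)] For each $\eps\in(0,1]$ there are constants $\tau$ and $C_\eps$ such that, if $\nu_1\le\nu^2r$, the conclusions of Theorem \ref{thm:main} hold whenever
\begin{equation}\label{eq:simple}
hm\ge(1+\eps)\,\nu nr\log\frac{nr}{\gamma\delta}+C_\eps(\nu+\omega\nu_1)\,nr.
\end{equation}
\item[(b)] Assume the estimates of Lemma \ref{lem:basic}(a), and let $n\ge2$ and $\beta\ge1$. There is an absolute constant $C'$ such that $M$ is the unique solution of \eqref{eq:nnm} with probability at least $1-n^{-\beta}$ whenever
\[
m\ge C'\beta\left[\lmax(H^{-1})^2+(\mu+1)\|H^{-1}\|_\infty^2\right]\nu_0\,nr\log n.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
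Recall that $L\le n^2$. For (a), take $\sqrt{\log\tau}=2C\eps^{-6}$ and $C_\eps=2C\tau\eps^{-6}$. Then \eqref{eq:m1} holds. Each of the two terms on the right of \eqref{eq:m2} is at most $hm/2$, because $\sqrt{\nu_1r}\le\nu r$ and $\ell$ is at most the bracket in \eqref{eq:m1}.

For (b), take $\eta=0$, $\eps=1$, $\tau=2$ and $\delta=1/n$, and use $\omega\le(\mu+1)\ell$ and $\sqrt{\nu_1r}\le\nu_1r$. This proves the case $\beta=1$. For larger $\beta$, take $\lceil\beta\rceil$ independent samples of that size. The program succeeds on their union if it succeeds on one of them.
\end{proof}

Part (b) is the direct comparison with \cite[Theorem 1]{TL}. It removes the factor $\log(n\lmax(H)/\lmin(H))$, as well as condition (16) of that paper and its constant $c_v$. (The product $(\mu+1)\|H^{-1}\|_\infty^2$ is the one in the failure probability $p_3$ of \cite{TL}, although the theorem there is stated with the first power.) The next theorem shows that the logarithmic term and the term $\omega\nu_1nr$ in \eqref{eq:simple} are both necessary.

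\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] Let $\nu\ge3$, $1\le r\le n/6$ and $0\le\eta<1/2$. There is an orthonormal basis of $\R^{n\times n}$ with the following property. For every $m$ and every estimator, possibly randomized, there are a rank $r$ matrix $M$ of coherence $(\nu,\nu)$, a set $B$ with $|B|\le\eta m$ and errors supported on $B$, for which the estimator returns $M$ with probability at most
\[
8\exp\left(-\frac{nr}4e^{-Q-\sqrt{2Q}}\right),\qquad\text{where }Q=\Big(1+\frac{\nu r}{n}\Big)\frac{hm}{\nu nr}.
\]
\item[(b)] Let $M$ have rank $r$, and let $\kappa,s$ be positive integers with $\kappa^2r\le s\le n/(6\kappa)$. Put $\nu_1=2n/(\kappa s)$. There is a unit-norm basis of $\R^{n\times n}$ with $\lmax(H)\le3\kappa$, in which $M$ has coherence $(8,\nu_1)$, such that $M$ solves \eqref{eq:nnm} with probability at most $10m/(\kappa\nu_1nr)$.
\end{enumerate}
\end{theorem}

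Fix $\eta$ and let $n\to\infty$, with $\nu_1=\nu\ge3$ and $\nu r=o(n)$. Over all bases with $\lmax(H)=o(\log n)$, the worst-case sample size is therefore
\begin{equation}\label{eq:threshold}
(1+o(1))\,\frac{\nu nr\log(nr)}{(\sqrt{1-\eta}-\sqrt\eta)^2}.
\end{equation}
Indeed, Corollary \ref{cor}(a) with $\delta=1/\log n$ shows that the convex program succeeds with probability tending to one at any fixed multiple larger than $1$. At any fixed multiple smaller than $1$, Theorem \ref{thm:lower}(a) shows that the worst-case success probability of every estimator tends to zero.

The proof of Theorem \ref{thm:main} has three steps, which draw on the following sources.
\begin{enumerate}
\item We reduce recovery to finding a certificate for a sum of basis matrices with \emph{independent random signs}, in place of a certificate for $E$. This uses a ghost sample \cite{VC} and a version for probabilities of the contraction principle \cite{LT}. Talagrand \cite{Tal} used contraction to sample $\ell_1$ norms, and the exchange of fixed error signs for random ones at twice the rate appears in \cite{CLMW}.
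\item We take the least squares certificate, as in \cite{CR}. A convexity argument bounds its coefficients by the trace moment generating function of \cite{Tropp}, with no loss in the exponent. This produces \eqref{eq:m1}. The constant $h$ is familiar from the censored block model \cite{ABBS,HWX}.
\item The certificate is linear in the signs, so its spectral norm can be compared with that of a Gaussian matrix. This produces \eqref{eq:m2}. The use of Stahl's theorem for such comparisons is due to Tropp \cite{Tropp25,Tropp26}.
\end{enumerate}
We first illustrate the result on two bases.

\medskip\noindent
\textbf{Euclidean Distance Geometry Problem}: Here $H=I+\frac14A$, where $A$ is the adjacency matrix of the line graph of the complete graph. Hence $\lmin(H)\ge\frac12$. Also $\mu=1$ by \cite[Lemma 1]{TL}. Suppose that $E=UU^T$ satisfies $E_{ii}\le\nu_0r/n$, and $E_{ij}^2\le\nu_0r/n^2$ for $i\ne j$. We have
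\[
\|\Pc_\T w_{ij}\|_F^2\le\|E(e_i-e_j)\|_2^2\le4\nu_0r/n,\qquad E=-2\sum_{i<j}E_{ij}w_{ij}.
\]
So $M$ has coherence $(8\nu_0,4\nu_0)$, and $\omega\le2\ell$. For every fixed $\eta<1/2$, the Gram matrix is recovered from $O(\nu_0nr\log n)$ sampled distances of which a fraction $\eta$ are outliers.

\medskip\noindent
\textbf{Entry Sampling}: If the rows of $U$ and $V$ have squared norm at most $\nu_0r/n$, we may take $\nu=2\nu_0$, and the smallest admissible $\nu_1$ is at most $\nu^2r$. When $\nu_1=o(\nu_0\log n)$, the program \eqref{eq:nnm} succeeds with $(2+o(1))\nu_0nr\log(nr)$ entries.

\begin{remark}
For uncorrupted entries, the bounds of \cite{Hariri,Yan} need no joint coherence, so they are better than ours when $\nu_1$ is large. Theorem \ref{thm:lower}(b) with $\kappa=1$ shows that they do not extend to general bases.
\end{remark}

We turn to the proofs, beginning with a deterministic criterion.

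\begin{theorem}\label{thm:det}
Assume \eqref{eq:joint}. Let $q>0$ satisfy $\Lambda\sqrt{\nu_1r}/n\le q/4$, and suppose that
\begin{equation}\label{eq:nsp}
\sum_{i\notin B}|x_{\alpha_i}|-\sum_{i\in B}|x_{\alpha_i}|+\Lambda\|\Delta_\perp\|_*\ge\frac q2\|x\|_1\qquad\text{for all }\Delta\in\Sb.
\end{equation}
Then every minimizer of \eqref{eq:robust} satisfies $\|x(\widehat M-M)\|_1\le\frac8q\sum_{i\notin B}|\mathrm e_i|$.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:det}}
Let $\Delta=\widehat M-M$. The subgradients of the nuclear norm at $M$ are the matrices $E+\Gamma$ with $\Gamma\in\T^\perp$ and $\|\Gamma\|\le1$ \cite{Watson}. Since $\ip E\Delta=\sum_\alpha x_\alpha\ip{E}{z_\alpha}$, we obtain
\[
\|M+\Delta\|_*-\|M\|_*\ge\ip E\Delta+\|\Delta_\perp\|_*\ge\|\Delta_\perp\|_*-\frac{\sqrt{\nu_1r}}n\|x\|_1.
\]
The change $|x_{\alpha_i}-\mathrm e_i|-|\mathrm e_i|$ in the $i$th residual is at least $-|x_{\alpha_i}|$, and also at least $|x_{\alpha_i}|-2|\mathrm e_i|$. Use the first bound for $i\in B$ and the second for $i\notin B$. By \eqref{eq:nsp}, the objective at $\widehat M$ exceeds the objective at $M$ by at least $\frac q4\|x\|_1-2\sum_{i\notin B}|\mathrm e_i|$. This number cannot be positive. \qed

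\subsection{Proof of Theorem \ref{thm:main}}
Put $p=m/L$, $\zeta=\eps/10$ and $J=hp/\rho$. Then \eqref{eq:m1} reads
\begin{equation}\label{eq:J}
J\ge(1+\eps)\log\frac{nr}{\gamma\delta}+\frac4{\zeta^2}.
\end{equation}
Define $q$ by $\sqrt{\eta p+q}=\sqrt{\eta p}+\zeta\sqrt{hp}$. Thus $q=\zeta p\sqrt h(2\sqrt\eta+\zeta\sqrt h)$. Since $\sqrt h(2\sqrt\eta+\sqrt h)=\gamma$ and $h\le\gamma$,
\begin{equation}\label{eq:q}
4\rho\le\zeta^2\gamma p\le q\le\zeta\gamma p.
\end{equation}
Finally set
\[
u=\frac{(1-\eta)p}{\rho},\qquad v=\frac{\eta p+q}{\rho},\qquad N=u-v,\qquad J'=(\sqrt u-\sqrt v)^2.
\]
These numbers satisfy $u>v>0$ and
\begin{equation}\label{eq:N}
u\ge N\ge J'=(1-\zeta)^2J,\qquad(1-\zeta)\gamma p\le N\rho\le\gamma p.
\end{equation}

We will compare the sample with an auxiliary Poisson model. Let $\Omega_1$ and $\Omega_2$ be lists in which the index $\alpha$ occurs $k_\alpha\sim\Poi(N\rho)$ and $k'_\alpha\sim\Poi(2v\rho)$ times, with all these counts independent. Give each entry $j$ of $\Omega_2$ its own independent fair sign $\xi_j$, and put
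\[
Z=\sum_{j\in\Omega_2}\xi_jw_j,\qquad\Lambda_0=0.9\Lambda.
\]
Sums over lists count repetitions. A \emph{certificate} consists of numbers $(c_i)_{i\in\Omega_1}$ and a matrix $Y\in\T^\perp$ such that
\begin{equation}\label{eq:cert}
Z-\sum_{i\in\Omega_1}c_iw_i-Y\in\Sb^\perp,\qquad\max_i|c_i|\le1,\qquad\|Y\|\le\Lambda_0.
\end{equation}
The link between \eqref{eq:nsp} and \eqref{eq:cert} is the following form of the contraction principle.

\begin{lemma}\label{lem:signs}
Let $\varphi,f_1,\dots,f_k$ be real functions on $\Sb$, and let $\xi_1,\dots,\xi_k$ be independent fair signs. Then
\[
\Pr\Big(\exists\Delta:\sum_j\xi_j|f_j(\Delta)|>\varphi(\Delta)\Big)\le\Pr\Big(\exists\Delta:\sum_j\xi_jf_j(\Delta)>\varphi(\Delta)\Big).
\]
\end{lemma}

\begin{proof}
Remove the absolute values one at a time, conditioning on the other signs and absorbing the other terms into $\varphi$. This reduces the claim to $k=1$. If $-|f_1|>\varphi$ at some point, the right side is $1$. If $|f_1|\le\varphi$ everywhere, the left side is $0$. In the remaining case the left side is $1/2$. Then $f_1>\varphi$ or $-f_1>\varphi$ at some point, so the right side is at least $1/2$.
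\end{proof}

\begin{lemma}\label{lem:reduce}
The probability that \eqref{eq:nsp} fails is at most $8$ times the probability that no certificate exists.
\end{lemma}

\begin{proof}
Extend $(\alpha_i)_{i\notin B}$ and $(\alpha_i)_{i\in B}$ to two independent infinite sequences of uniform indices. Independently, draw $m_+\sim\Poi((1-\eta)m)$, $m_-\sim\Poi(\eta m)$ and ghost counts $k''_\alpha\sim\Poi(q)$. Let $\Omega_+$ consist of the first $m_+$ terms of the first sequence. Let $\Omega_-$ consist of the first $m_-$ terms of the second, together with $k''_\alpha$ copies of each $\alpha$.

Condition on a sample for which \eqref{eq:nsp} fails, and fix a violating $\Delta$. A Poisson law with integer mean has that mean as a median \cite{Choi}, and Poisson laws increase stochastically with the mean. Hence each of the events $m_+\le m-|B|$ and $m_-\ge|B|$ has probability at least $1/2$. The sum $\sum_\alpha k''_\alpha|x_\alpha|$ has mean $q\|x\|_1$ and variance $q\|x\|_2^2$. By Cantelli's inequality, with probability at least $1/2$,
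\[
\sum_\alpha k''_\alpha|x_\alpha|\ge q\|x\|_1-\sqrt q\|x\|_2\ge\frac q2\|x\|_1-\frac\Lambda{10}\|\Delta_\perp\|_*.
\]
The second inequality uses Lemma \ref{lem:basic}(b) and $4\rho\le q\le p$. These three events are independent. When all of them occur,
\begin{equation}\label{eq:viol}
\sum_{j\in\Omega_-}|x_j|-\sum_{i\in\Omega_+}|x_i|>\Lambda_0\|\Delta_\perp\|_*.
\end{equation}
So the probability that \eqref{eq:nsp} fails is at most $8$ times the probability that \eqref{eq:viol} holds for some $\Delta\in\Sb$.

Without the conditioning, the multiplicities in $\Omega_+$ and $\Omega_-$ are independent, with laws $\Poi(u\rho)$ and $\Poi(v\rho)$. The same joint law results if $\Omega_-$ is the part of $\Omega_2$ with sign $+1$, and $\Omega_+$ is the rest of $\Omega_2$ together with $\Omega_1$. The left side of \eqref{eq:viol} then becomes $\sum_{\Omega_2}\xi_j|x_j|-\sum_{\Omega_1}|x_i|$. Apply Lemma \ref{lem:signs} conditionally on the two lists. It bounds the probability in question by the probability that some $\Delta\in\Sb$ satisfies
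\[
\ip Z\Delta>\sum_{i\in\Omega_1}|x_i|+\Lambda_0\|\Delta_\perp\|_*.
\]
A certificate excludes this, since it gives $\ip Z\Delta=\sum_ic_ix_i+\ip{Y}{\Delta_\perp}$.
\end{proof}

We now construct the certificate. Define the operators
\[
\mathcal G=\sum_{i\in\Omega_1}w_i\otimes w_i+N\rho\,\Pc_{\Sb^\perp},\qquad\mathcal G'=\sum_{j\in\Omega_2}w_j\otimes w_j.
\]
When $\mathcal G_\T$ is invertible, put
\begin{equation}\label{eq:ls}
X_0=\mathcal G_\T^{-1}\Pc_\T Z,\qquad c_i=\ip{X_0}{w_i},\qquad Y=Z-\mathcal GX_0.
\end{equation}
Then $Y\in\T^\perp$, and the first condition in \eqref{eq:cert} holds. To check the other two, identify $\T$ isometrically with $\R^d$ and let
\[
a_\alpha=(\rho\F_\T)^{-1/2}\Pc_\T w_\alpha,\qquad D=\F_\T^{-1/2}(\Pc_{\Sb^\perp})_\T\F_\T^{-1/2}\succeq0.
\]
By \eqref{eq:coh} and the definition of $\F$,
\begin{equation}\label{eq:iso}
\|a_\alpha\|_2\le1,\qquad\rho\sum_\alpha a_\alpha a_\alpha^T+D=I.
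\end{equation}
Multiplying $\mathcal G_\T$ and $\mathcal G'_\T$ on both sides by $(\rho\F_\T)^{-1/2}$ gives
\[
A=\sum_{i\in\Omega_1}a_ia_i^T+ND,\qquad A'=\sum_{j\in\Omega_2}a_ja_j^T.
\]
Moreover $\E A=NI$, and $c_i=a_i^TA^{-1}b$ with $b=\sum_{j\in\Omega_2}\xi_ja_j$. Consider the events
\[
\mathcal E_1=\{\lmin(A)\ge\zeta^2N\},\qquad\mathcal E_2=\{\lmax(A')\le5u\}.
\]
We estimate them with the inequality behind the matrix Chernoff bound.

\begin{theorem}[{\cite[Lemma 3.4]{Tropp}}]\label{thm:tropp}
Independent random symmetric matrices $X_k$ of the same size satisfy
\[
\E\Tr\exp\Big(\sum_kX_k\Big)\le\Tr\exp\Big(\sum_k\log\E e^{X_k}\Big).
\]
\end{theorem}

\begin{lemma}\label{lem:chernoff}
For every real $s$ we have $\E\Tr e^{sA}\le d\exp(N(e^s-1))$. Furthermore,
\[
\Pr(\mathcal E_1^c)\le de^{-(1-2\zeta)J'},\qquad\Pr(\mathcal E_2^c)\le de^{-J'}.
\]
\end{lemma}

\begin{proof}
Convexity gives $e^{s\lambda}-1\le\lambda(e^s-1)$ for $0\le\lambda\le1$. Hence
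\[
\log\E\exp(sk_\alpha a_\alpha a_\alpha^T)=N\rho\,(e^{sa_\alpha a_\alpha^T}-I)\preceq N\rho(e^s-1)a_\alpha a_\alpha^T.
\]
Also $sND\preceq N(e^s-1)D$. The first claim follows from Theorem \ref{thm:tropp}, \eqref{eq:iso} and the monotonicity of the trace exponential. Markov's inequality with $s=\log\zeta$ now gives
\[
\Pr(\mathcal E_1^c)\le d\exp\big(N(\zeta^2\log(1/\zeta)+\zeta-1)\big)\le de^{-(1-2\zeta)N}.
\]
In the same way $\E\Tr e^{A'}\le de^{2v(e-1)}\le de^{4u}$, so $\Pr(\mathcal E_2^c)\le de^{-u}$. Finally use $u\ge N\ge J'$.
\end{proof}

The next lemma is the source of the sharp constant.

\begin{lemma}\label{lem:coef}
$\Pr(\mathcal E_1\text{ and }\max_i|c_i|>1)\le2Nd\,e^{-J'}$.
\end{lemma}

\begin{proof}
Let $\theta=\frac12\log(u/v)$. For $|s|\le1$ we have $\cosh(\theta s)-1\le s^2(\cosh\theta-1)$. By \eqref{eq:iso}, every unit vector $\phi\in\R^d$ therefore satisfies
\[
\E e^{\theta\phi^Tb}=\exp\Big(2v\rho\sum_\alpha\big(\cosh(\theta\phi^Ta_\alpha)-1\big)\Big)\le R:=e^{2v(\cosh\theta-1)}.
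\]
Define $f(s)=\exp(-\theta/\sqrt s)$ for $s>0$, and $f(0)=0$. Condition on a list $\Omega_1$ for which $\mathcal E_1$ holds; the vector $b$ is independent of this list. Markov's inequality with $\phi=\pm A^{-1}a_i/\|A^{-1}a_i\|_2$ gives
\begin{equation}\label{eq:ci}
\Pr(|c_i|>1\mid\Omega_1)\le2R\,f(\|A^{-1}a_i\|_2^2).
\end{equation}
This also holds when $a_i=0$, since then $c_i=0$.

We have $f''(s)=\frac\theta4s^{-3}(\theta-3\sqrt s)f(s)$, so $f$ is convex on $[0,\theta^2/9]$. The elementary inequality $\theta\ge2(\sqrt u-\sqrt v)/(\sqrt u+\sqrt v)$ gives $N\theta\ge2J'$. By \eqref{eq:J} and \eqref{eq:N}, it follows that $\theta\lmin(A)\ge2\zeta^2J'\ge3$. Let $(\lambda_k,\phi_k)$ be the eigenpairs of $A$. Each $\lambda_k^{-2}$ lies in the interval of convexity, and the weights $(\phi_k^Ta_i)^2$ sum to at most one. Jensen's inequality, with the remaining weight placed at $0$, gives
\[
f(\|A^{-1}a_i\|_2^2)\le\sum_k(\phi_k^Ta_i)^2f(\lambda_k^{-2})=a_i^Te^{-\theta A}a_i.
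\]
Since $D\succeq0$, the sum of the right side over $i\in\Omega_1$ is at most $\Tr(Ae^{-\theta A})$.

For every real $\lambda$ we have $(\lambda-N)e^{-\theta\lambda}\le(\lambda-N)e^{-\theta N}$. Together with $\E A=NI$, this shows that $\E\Tr(Ae^{-\theta A})\le N\,\E\Tr e^{-\theta A}$. Sum \eqref{eq:ci} over $i$, take expectations and apply Lemma \ref{lem:chernoff}. The probability in the lemma is at most
\[
2Nd\exp\big(2v(\cosh\theta-1)+(u-v)(e^{-\theta}-1)\big).
\]
The exponent equals $ve^\theta+ue^{-\theta}-u-v=-(\sqrt u-\sqrt v)^2=-J'$.
\end{proof}

It remains to bound $\|Y\|$. For $X\in\R^{n\times n}$ put
\[
\Psi(X)=\Tr\exp\begin{pmatrix}0&X\\X^T&0\end{pmatrix}.
\]
This function is convex, and $e^{\|X\|}\le\Psi(X)\le2ne^{\|X\|}$. By Jensen's inequality, the expectation of a convex function of a centered Gaussian vector does not decrease when the covariance increases in the semidefinite order. We use this fact and the following theorem.

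\begin{theorem}[Stahl \cite{Stahl}; see also \cite{Eremenko}]\label{thm:stahl}
For symmetric matrices $S_0,S_1$ of the same size, there is a finite positive measure $\varrho$ on $[\lmin(S_1),\lmax(S_1)]$ such that $\Tr\exp(S_0+\chi S_1)=\int e^{\chi s}\,d\varrho(s)$ for all real $\chi$.
\end{theorem}

\begin{lemma}\label{lem:norm}
$\Pr(\mathcal E_1\cap\mathcal E_2\text{ and }\|Y\|>\Lambda_0)\le\delta/16$.
\end{lemma}

\begin{proof}
Set $K=6/(\zeta^2\gamma)$, $\sigma^2=20\tau p/\zeta^2$ and $t=6\ell/\Lambda_0$. Since $\Lambda_0=\frac{27}\zeta(\sqrt{\tau\omega np}+\ell/\sqrt{\gamma\log\tau})$,
\begin{equation}\label{eq:t}
t\sigma\le\frac{\ell}{\sqrt{\omega n}},\qquad\frac{\pi Kt^2}2\le\log\tau.
\end{equation}
Condition on lists $\Omega_1,\Omega_2$ for which $\mathcal E_1\cap\mathcal E_2$ holds, leaving the signs random. By \eqref{eq:N} we have $5u\le K\zeta^2N$. Hence $A'\preceq KA$, that is, $\mathcal G'_\T\preceq K\mathcal G_\T$.

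The map $\Pi=\mathcal G_\T^{-1}\Pc_\T\mathcal G$ is the projection onto $\T$ that is orthogonal for the semidefinite form $\ip{\cdot}{\mathcal G\,\cdot}$. In particular, $\ip{\Pi X}{\mathcal G\Pi X}\le\ip{X}{\mathcal GX}$ for all $X$. By \eqref{eq:ls}, $Y=\sum_{j\in\Omega_2}\xi_jY_j$ with $Y_j=w_j-\Pi^*w_j$. For every $X$,
\begin{equation}\label{eq:cov}
\sum_j\ip{Y_j}{X}^2\le2\ip{X}{\mathcal G'X}+2\ip{\Pi X}{\mathcal G'\Pi X}\le2\ip{X}{(\mathcal G'+K\mathcal G)X}.
\end{equation}

Below, the letter $g$ denotes independent standard normal variables, and $G^\perp$ is an independent standard Gaussian vector in $\Sb^\perp$. Write $g_j=\xi_j|g_j|$ and average over $|g_j|$. Jensen's inequality gives
\[
\E_\xi\Psi(tY)\le\E_g\Psi\Big(t\sqrt{\pi/2}\sum_jg_jY_j\Big).
\]
By \eqref{eq:cov}, the covariance of $\sqrt{\pi/2}\sum_jg_jY_j$ is at most $\pi(\mathcal G'+K\mathcal G)$. This is the conditional covariance of
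\[
\widetilde G=\sum_\alpha\chi_\alpha w_\alpha+\sqrt{\pi KN\rho}\,G^\perp,\qquad\chi_\alpha=\sqrt{\pi(k'_\alpha+Kk_\alpha)}\,g_\alpha.
\]
Now average over the lists. Since $\Psi\ge0$, we obtain $\E[\mathbf 1_{\mathcal E_1\cap\mathcal E_2}\Psi(tY)]\le\E\Psi(t\widetilde G)$.

In this last expectation the variables $\chi_\alpha$ are independent. For $|s|\le t$, the inequality $e^y-1\le ye^y$ and \eqref{eq:t} give
\[
\log\E e^{s\chi_\alpha}=2v\rho(e^{\pi s^2/2}-1)+N\rho(e^{\pi Ks^2/2}-1)\le\frac{\pi\tau s^2}2\Big(2p+\frac{6p}{\zeta^2}\Big)\le\frac{\sigma^2s^2}2.
\]
For fixed $X$, Theorem \ref{thm:stahl} and $\|w_\alpha\|\le1$ show that $\chi\mapsto\Psi(X+t\chi w_\alpha)$ is a positive mixture of the functions $e^{s\chi}$ with $|s|\le t$. Replacing $\chi_\alpha$ by $\sigma g_\alpha$ therefore does not decrease $\E\Psi(t\widetilde G)$. Do this for each $\alpha$ in turn, and then raise the coefficient of $G^\perp$ to $\sigma$, which is allowed because $\pi KN\rho\le\sigma^2$. With $G=\sum_\alpha g_\alpha w_\alpha+G^\perp$, we arrive at
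\[
\E[\mathbf 1_{\mathcal E_1\cap\mathcal E_2}\Psi(tY)]\le\E\Psi(t\sigma G)\le2ne^{5\ell}.
\]
The last step is Lemma \ref{lem:gauss}, which applies by \eqref{eq:t}. Markov's inequality bounds the required probability by $2ne^{5\ell-t\Lambda_0}=2ne^{-\ell}=\delta/16$.
\end{proof}

We can now add up the failure probabilities. We have $J'\ge(1-2\zeta)J$ and $N\le\gamma J/h\le2J/\gamma\le2e^{\zeta J}/(\zeta\gamma)$. The three probabilities in Lemmas \ref{lem:chernoff} and \ref{lem:coef} therefore sum to at most
\[
\Big(2+\frac4{\zeta\gamma}\Big)d\,e^{-(1-4\zeta)J}\le\frac{10nr}{\zeta\gamma}e^{-(1-4\zeta)J}\le\frac{10\delta}{\zeta}e^{-2.4/\zeta^2}\le\frac\delta{16}.
\]
Here we used \eqref{eq:J}, $(1-4\zeta)(1+\eps)\ge1$ and $\zeta\le1/10$. Together with Lemma \ref{lem:norm}, this shows that a certificate exists with probability at least $1-\delta/8$. By Lemma \ref{lem:reduce}, \eqref{eq:nsp} holds with probability at least $1-\delta$.

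The other hypothesis of Theorem \ref{thm:det} follows from \eqref{eq:m2}, $h\le\gamma^2$ and \eqref{eq:q}:
\[
\frac{\Lambda\sqrt{\nu_1r}}n=\frac{300}\eps\left(\sqrt{\frac{p\,\tau\omega\nu_1r}{n}}+\frac{\ell\sqrt{\nu_1r}}{n\sqrt{\gamma\log\tau}}\right)\le\frac{300}\eps\Big(\frac{\eps^3}{\sqrt C}+\frac{\eps^6}C\Big)\gamma p\le\frac{\eps^2\gamma p}{400}\le\frac q4.
\]
Theorem \ref{thm:det} and $q\ge\eps^2\gamma m/(100L)$ now give \eqref{eq:stable}. Minimizers of \eqref{eq:robust} exist because its objective is coercive. If the errors vanish outside $B$, then $x(\widehat M-M)=0$, so $M$ is the only minimizer. Finally, when $\mathrm e=0$, a solution of \eqref{eq:nnm} has objective value in \eqref{eq:robust} at most that of $M$, and so it equals $M$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
Both constructions use the following observation. Let $Z_1,\dots,Z_a$ be orthonormal vectors in a Euclidean space of dimension at least $ak$. Then the space has an orthonormal basis in which each $Z_j$ is $k^{-1/2}$ times the sum of its own block of $k$ basis vectors, and these blocks are disjoint. Indeed, the normalized block sums of any orthonormal basis are orthonormal, so an orthogonal map sends them to the $Z_j$. We call this \emph{spreading} the $Z_j$ over blocks of size $k$.

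\begin{proof}[Proof of Theorem \ref{thm:lower}(a)]
The argument is a noisy version of the coupon collector bound of \cite{CT}. Fix a rank $r$ matrix $M_0$, with $U$, $E$ and $\T$ as before. Choose an orthonormal basis $Z_1,\dots,Z_d$ of $\T$ whose first $nr$ elements span $\{U\Theta^T\}$ and satisfy $E=n^{-1/2}\sum_{j\le nr}Z_j$. This is possible because $E$ lies in that space and $\|E\|_F^2=r$.

Let $k=\lfloor n/(\nu r)\rfloor+1$. Then $dk\le\frac23n^2+2nr\le n^2$, so we can spread the $Z_j$ over blocks of size $k$. The resulting basis satisfies
\[
\|\Pc_\T w_\alpha\|_F^2\le\frac1k<\frac{\nu r}n,\qquad\ip{E}{w_\alpha}^2\le\frac1{nk}<\frac{\nu r}{n^2}.
\]
For $s\in\{\pm1\}^{nr}$ put $M_s=M_0+t\sum_{j\le nr}s_jZ_j$. For small $t>0$ all these matrices have rank $r$. They also have coherence $(\nu,\nu)$, because $\Pc_\T$ and $E$ vary continuously on the rank $r$ matrices. When the true matrix is $M_s$, let each corrupted sample report the corresponding coefficient of $M_{-s}$.

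Consider first the experiment in which $s$ is uniform, the number of samples is $\Poi(m)$, and each sample is corrupted independently with probability $\eta$. A sample in block $j\le nr$ is a vote for the value of $s_j$, and other samples carry no information. The numbers of right and wrong votes are independent, within and across blocks, and have laws $\Poi((1-\eta)mk/n^2)$ and $\Poi(\eta mk/n^2)$. The best estimate of $s$ takes a majority in each block. Its error probability in one block is at least half the probability that there are at least as many wrong votes as right ones. Since $hmk/n^2\le Q$, Lemma \ref{lem:votes} bounds this error probability below by $\frac14e^{-Q-\sqrt{2Q}}$. Every estimator in this experiment thus succeeds with probability at most
\[
P=\exp\Big(-\frac{nr}4e^{-Q-\sqrt{2Q}}\Big).
\]

There are at least $m$ samples with probability at least $1/2$. Given this, at most $\eta m$ of the first $m$ are corrupted with probability at least $1/4$. For $m=1$ this is clear. For $m\ge2$ it follows from \cite{GM}: a binomial variable with $m$ trials and success probability above $1/m$ is at least its mean with probability above $1/4$. Suppose that an estimator using $m$ samples succeeded with probability above $8P$ for all $s$ and all $B$ with $|B|\le\eta m$. Applied to the first $m$ samples of the experiment, it would succeed with probability above $P$, a contradiction.
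\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(b)]
Choose orthogonal subspaces of dimensions $s$ and $2\kappa s$ in the orthogonal complement of the column space of $M$. Let $\mathbb W_1$ and $\mathbb W_2$ consist of the matrices in $\T^\perp$ whose columns lie in these subspaces. Their dimensions are $k$ and $2\kappa k$, where $k=s(n-r)\ge sn/2$. Let $b_1,\dots,b_k$ be an orthonormal basis of $\mathbb W_1$. Choose orthonormal matrices $o_{jl}\in\R E\oplus\mathbb W_2$, for $j\le k$ and $l\le2\kappa$, such that $E=\sqrt{r/(2\kappa k)}\sum_{j,l}o_{jl}$.

The $j$th \emph{group} of our basis consists of $b_j$ and the $2\kappa$ matrices
\[
w_{jl}=\frac{o_{jl}+(-1)^lb_j}{\sqrt2}.
\]
The orthogonal complement of all groups has dimension $n^2-(2\kappa+1)k\ge n^2/2$, and it contains $\T\cap E^\perp$. Complete the basis by spreading an orthonormal basis of $\T\cap E^\perp$ over blocks of size $\lfloor n/(4r)\rfloor\ge n/(8r)$ in this complement.

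The Gram matrix is block diagonal, with unit diagonal and blocks of size at most $2\kappa+1$. Hence $\lmax(H)\le3\kappa$. The space $x(\T)$ is spanned by indicators of disjoint sets, each of size at least $n/(8r)$. This gives \eqref{eq:coh} with $\nu=8$. Finally, $E=\sqrt{r/(\kappa k)}\sum_{j,l}w_{jl}$ and $r/(\kappa k)\le\nu_1r/n^2$, which gives \eqref{eq:joint}.

Suppose that $M$ solves \eqref{eq:nnm}. Then the span of the sampled basis matrices contains a subgradient $Y=E+\Gamma$, with $\Gamma\in\T^\perp$ and $\|\Gamma\|\le1$. The projections of $Y$ onto $\mathbb W_1$ and $\mathbb W_2$ have squared Frobenius norm at most $s$ and $2\kappa s$. The numbers $c_{jl}=\ip{Y}{o_{jl}}$ vanish unless $w_{jl}$ is sampled, and they satisfy
\[
\sum_{j,l}c_{jl}=\sqrt{2\kappa kr},\qquad\sum_{j,l}c_{jl}^2\le r+2\kappa s\le3\kappa s.
\]
If $w_{jl}$ is the only sampled member of its group, then $|c_{jl}|=|\ip{Y}{b_j}|$. The squares of these particular $c_{jl}$ therefore sum to at most $s$. Let $N_1$ be their number, and let $N_2$ be the number of the other distinct sampled $w_{jl}$. Cauchy--Schwarz gives $\sqrt{2\kappa kr}\le\sqrt{sN_1}+\sqrt{3\kappa sN_2}$, and hence
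\[
\kappa kr\le sN_1+3\kappa sN_2.
\]
With $p=m/n^2$ we have $\E N_1\le2\kappa kp$ and $\E N_2\le4\kappa^2kp^2$. Put $y=sp/r=2m/(\kappa\nu_1nr)$. By Markov's inequality and $\kappa^2\le s/r$, the last display has probability at most $\min\{1,2y+12y^2\}\le5y$.
\end{proof}

\section{Conclusion}\label{sec:conc}
For bases with $\lmax(H)=o(\log n)$ and matrices of coherence $(\nu,\nu)$, where $\nu\ge3$ and $\nu r=o(n)$, convex optimization attains the worst-case information-theoretic threshold \eqref{eq:threshold}, with or without outliers. More generally, when $\nu_1\le\nu^2r$, correlation and joint coherence add $O(\omega\nu_1nr)$ samples, and some bases force nuclear norm minimization to use that many. The constant $C_\eps$ obtained here is very large, so the sharp threshold is an asymptotic statement. A particular basis may also need fewer samples than the worst case. Useful lower-order constants, and the exact threshold for a fixed basis such as that of distance geometry, are left open.

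\appendix
\section{Appendix}

\begin{lemma}\label{lem:gauss}
Let $G$ be a centered Gaussian matrix with covariance $\F$. If $0\le s\le\ell/\sqrt{\omega n}$, then $\E\Psi(sG)\le2ne^{5\ell}$.
\end{lemma}

\begin{proof}
Suppose first that $\omega=\lmax(H)$. Let $G_0$ have independent standard normal entries. The bound $\E\|G_0\|\le2\sqrt n$ and Gaussian concentration \cite[Chapters 2 and 6]{Wain} give $\E e^{a\|G_0\|}\le e^{2a\sqrt n+a^2/2}$ for $a\ge0$. Take $a=s\sqrt\omega\le\ell/\sqrt n$. Since $\F\preceq\omega I$ and $\ell\le5n$,
\[
\E\Psi(sG)\le\E\Psi(aG_0)\le2ne^{2\ell+\ell^2/(2n)}\le2ne^{5\ell}.
\]

Suppose now that $\omega=(\mu+1)\ell$. Write $G=\sum_\alpha g_\alpha w_\alpha+\sum_jg'_jb_j$, where the $b_j$ form an orthonormal basis of $\Sb^\perp$. Over a full orthonormal basis of $\R^{n\times n}$, the sums $\sum bb^T$ and $\sum b^Tb$ equal $nI$. Hence $\sum_jb_jb_j^T$ and $\sum_jb_j^Tb_j$ are at most $nI$. For symmetric $S$ we have $\log\E e^{gS}=S^2/2$. Theorem \ref{thm:tropp} and \eqref{eq:corr} now give
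\[
\E\Psi(sG)\le2ne^{s^2(\mu+2)n/2}\le2ne^{\ell}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:votes}
Let $R\sim\Poi(a)$ and $W\sim\Poi(b)$ be independent, with $a>b\ge0$. Put $Q=(\sqrt a-\sqrt b)^2$. Then $\Pr(W\ge R)\ge\frac12e^{-Q-\sqrt{2Q}}$.
\end{lemma}

\begin{proof}
If $b=0$, the probability is $e^{-Q}$. Otherwise let $\theta=\frac12\log(a/b)$, and let $S$ be the difference of two independent $\Poi(\sqrt{ab})$ variables. Comparing the probability mass functions gives
\[
\Pr(W\ge R)=e^{-Q}\,\E[e^{-\theta S}\mathbf 1_{S\ge0}].
\]
By symmetry and Jensen's inequality, the last expectation is at least $\frac12\E e^{-\theta|S|}\ge\frac12e^{-\theta\E|S|}$. Finally,
\[
\theta\,\E|S|\le\sqrt2\,\theta(ab)^{1/4}\le2\sqrt2\,(ab)^{1/4}\sinh(\theta/2)=\sqrt{2Q}.\qedhere
\]
\end{proof}

\end{document}
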